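\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem*{theoremA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\fA}{\mathfrak A}
\newcommand{\sS}{\mathsf S}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\begin{document}

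\title[Ensemble controllability of the Kawahara equation]{Approximate controllability of compact ensembles for the periodic Kawahara equation at any time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear Kawahara equation in the mean-zero space $H^s_0(\T)$, for real $s\ge0$, with an additive control acting on a finite nonempty symmetric set $I$ of nonzero Fourier modes. For every $T>0$, a continuous map of $H^s_0(\T)$ into itself can be approximated uniformly on compact sets by time-$T$ solution maps if and only if it commutes with the rotation by $2\pi/\gcd I$. In particular, one two-dimensional control steers all points of a compact set simultaneously, as close as desired to targets that depend continuously on the point. Compactness cannot be dropped. We also find the closure of the reachable set of any single state. It is the whole space exactly when $I$ and the Fourier support of that state together generate $\Z$.
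\end{abstract}

\keywords{Kawahara equation, ensemble controllability, finite-dimensional control, normal form}
\subjclass[2020]{93B05, 35Q53, 93C20}
\maketitle

\section{Introduction}

The Kawahara equation \cite{Kaw} models long waves in regimes where fifth-order dispersion competes with the third-order dispersion of the KdV equation. We consider it on $\T=\R/2\pi\Z$, normalized as in \cite{AM}, with a control $\eta$:
\begin{equation}\label{ctrl}
\begin{cases}
u_t-u_{xxxxx}+u_{xxx}+uu_x=\eta(t,x)&\text{in }(0,T)\times\T,\\
u(0)=u_0 .
\end{cases}
\end{equation}
The state space is $H^s_0=H^s_0(\T)$, the real Sobolev space of functions of mean zero. We put $\|u\|_s^2=\sum_{k\ne0}|k|^{2s}|\hat u(k)|^2$ and $\|\cdot\|=\|\cdot\|_0$, and we write $\cR_t(u_0,\eta)$ for the solution at time $t$.

For controls supported in an open subset of $\T$, Zhang and Zhao proved exact controllability for small data \cite{ZZ1}, and for large data in large time \cite{ZZ2}. Higher-order equations are treated in \cite{CKV}. Here the control takes values in
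\[
\cH(I)=\operatorname{span}_{\R}\{\sin kx,\ \cos kx:\ k\in I\},
\]
where $I\subset\Z^*=\Z\setminus\{0\}$ is finite, nonempty and symmetric ($I=-I$). The set $I$ generates $\Z$ exactly when $\gcd I=1$. After Chen's work on KdV \cite{Chen}, Ahamed and Mondal obtained the following result.

\begin{theoremA}[\cite{AM}]
Let $T>0$ and $s\in\mathbb N$. The set $I$ generates $\Z$ if and only if, for all $u_0,u_1\in H^s_0$ and $\varepsilon>0$, some piecewise constant $\eta:[0,T]\to\cH(I)$ satisfies $\|\cR_T(u_0,\eta)-u_1\|_s\le\varepsilon$.
\end{theoremA}

For purely third- or fifth-order dispersion, Mondal \cite{Mon} later constructed a four-dimensional control that depends affinely on $(u_0,u_1)$. A recent account of finite-dimensional forcing for other equations is in \cite{BDP}.

In these results each control is designed for one initial state. They do not say whether a control can send two given states near two given targets, or work when the initial state is only partly known. The difficulty is that $\eta$ cancels in the equation for the difference of two solutions. Moreover, when $\gcd I>1$, the proof of Theorem A exhibits an obstruction for special initial states and gives no information on the others. We settle both questions.

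\begin{definition}
Let $K\subset H^s_0$. A map $F:K\to H^s_0$ is \emph{approximately reachable at time $T$ by $\cH(I)$-valued controls} if for every $\varepsilon>0$ there is a piecewise constant $\eta:[0,T]\to\cH(I)$ such that
\[
\sup_{u_0\in K}\|\cR_T(u_0,\eta)-F(u_0)\|_s\le\varepsilon .
\]
\end{definition}

Throughout the paper,
\[
d=\gcd I,\qquad(\rho_\theta u)(x)=u(x+\theta),\qquad\rho=\rho_{2\pi/d}.
\]

\begin{theorem}\label{main}
Let $T>0$, let $s\ge0$ be real, and let $I\subset\Z^*$ be finite, nonempty and symmetric. Let $K\subset H^s_0$ be compact and $F:K\to H^s_0$ continuous. Then $F$ is approximately reachable at time $T$ by $\cH(I)$-valued controls if and only if
\begin{equation}\label{compat}
F(\rho^ju)=\rho^jF(u)\quad\text{whenever }j\in\Z\text{ and }u,\ \rho^ju\in K .
\end{equation}
In particular, if $I$ generates $\Z$, every continuous $F:K\to H^s_0$ is approximately reachable.
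\end{theorem}

Theorem A follows by taking $K$ to be a point. Already in that case we obtain more.

\begin{corollary}\label{cor1}
Let $T,s,I$ be as in Theorem \ref{main}. Let $u_0\in H^s_0$ and $d_0=\gcd(I\cup\operatorname{supp}\hat u_0)$. The closure in $H^s_0$ of the set of states $\cR_T(u_0,\eta)$, with $\eta$ piecewise constant and $\cH(I)$-valued, is
\[
\{u_1\in H^s_0:\ \operatorname{supp}\hat u_1\subset d_0\Z\}.
\]
\end{corollary}

\begin{corollary}\label{cor2}
Let $T,s,I$ be as in Theorem \ref{main}, and suppose that $I$ generates $\Z$. Let $K\subset H^s_0$ be closed and $u_1\in H^s_0$. The constant map $F\equiv u_1$ on $K$ is approximately reachable at time $T$ if and only if $K$ is compact.
\end{corollary}

\begin{remark}
Take $I=\{\pm1\}$. One force $\eta_1(t)\sin x+\eta_2(t)\cos x$ then steers any finite number of distinct states near any prescribed targets. One such force also steers a whole ball of $H^{s'}_0$, $s'>s$, into a given $H^s$-neighbourhood of $u_1$. If instead $I=\{\pm2\}$, the reachable set is still dense for every $u_0$ that is not $\pi$-periodic. All these statements concern approximate controllability, and we give no bound on the size of the control.
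\end{remark}

The notion of ensemble controllability used here comes from finite-dimensional control theory \cite{ABS,AS2}; see \cite{KPS} for Hamiltonian systems. We study the semigroup of maps that can be approximated in arbitrarily small time, as is done for bilinear equations in \cite{BP,BDP2}. The proof has four parts.

First, translations are produced by the Agrachev--Sarychev method \cite{AS1}, in the large-control form of \cite{GHM,Ner,AM}. They give access to linear transport operators.

Second, we show that the Airy group $e^{-\tau\partial_x^3}$ can be approximated in arbitrarily small time, for every $\tau$. This is the main analytic step. A fast travelling wave is switched on and off adiabatically (in the spirit of \cite{Kato}), and it shifts the frequency of the $k$-th mode by a large multiple of $k^3$, up to a term linear in $k$. To justify this for the nonlinear equation in every $H^s_0$, we use a normal form of the type introduced in \cite{Sha,BIT} and a regularization argument of Bona--Smith type \cite{BS}.

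Third, resonant averaging, familiar from quantum control \cite{Cha}, gives linear symplectic maps on finitely many modes. Conjugating the free flow by these maps isolates a cubic Hamiltonian, which generates nonlinear shears. The principle that quadratic Hamiltonians and one nonlinear Hamiltonian generate all polynomial ones appears in \cite{LB}. Shears as generators are studied in \cite{BT}.

Finally, we remove the symplectic constraint. An infinite shift of the modes frees some coordinates, in which we insert a small fast spiral like that of Nash \cite{Nash}. Auxiliary coordinates are a standard device in approximation by flows; see, for example, \cite{DC}.

Section \ref{sec2} states the analytic results. Section \ref{sec3} constructs the linear maps and the shears. Section \ref{sec4} proves Theorem \ref{main} and its corollaries. The results of Section \ref{sec2} are proved in Section \ref{sec5}.

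\section{Well-posedness and Asymptotic Properties}\label{sec2}

Fix a real $s\ge0$. Let $L=\partial_x^5-\partial_x^3$, whose symbol is $i(k^5+k^3)$. Let $E_N$ be the space of real mean-zero trigonometric polynomials of degree at most $N$, let $P_N$ be the orthogonal projection onto $E_N$, and let $E=\bigcup_NE_N$. We call a function of time \emph{admissible} if it takes values in some $E_N$ and is smooth up to the endpoints on each interval of a finite partition of $[0,T]$. For admissible $\zeta$ and $f$, consider
\begin{equation}\label{ext}
v_t=Lv-(\zeta v)_x-\tfrac12(v^2)_x+f,\qquad v(0)=v_0,
\end{equation}
in the sense of distributions. We denote the solution by $\cS_t(v_0,\zeta,f)$, so that $\cR_t(u_0,\eta)=\cS_t(u_0,0,\eta)$.

The first two propositions are of a known type (compare \cite{AM,TKato,ET}). We include proofs because we need the stated uniformity.

\begin{proposition}[Well-posedness]\label{pWP}
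For $v_0\in H^s_0$ and admissible $\zeta,f$, problem \eqref{ext} has a unique solution in $C([0,T];H^s_0)$. If $\|v_0\|_s$, $\|v_0'\|_s$ and $\int_0^T(\|\zeta\|_{s+2}+\|f\|_s)\,dt$ are at most $R$, then for $t\in[0,T]$
\[
\|\cS_t(v_0,\zeta,f)\|_s\le C,\qquad\|\cS_t(v_0,\zeta,f)-\cS_t(v_0',\zeta,f)\|_s\le C\|v_0-v_0'\|_s,
\]
where $C=C(s,T,R)$.
\end{proposition}

\begin{remark}\label{rev}
The substitution $(t,x)\mapsto(T-t,-x)$ preserves the equation in \eqref{ctrl}, with $\eta$ replaced by $-\eta(T-t,-x)$. Hence $\cR_T(\cdot,\eta)$ is a homeomorphism of $H^s_0$ whose inverse is bounded on bounded sets.
\end{remark}

\begin{proposition}[Stability and smoothing]\label{pST}
\leavevmode
\begin{enumerate}[(i)]
\item Let $v_n\to v_0$ in $H^s_0$. Let $\zeta_n,f_n,\zeta,f$ be admissible with values in one space $E_N$, and let $\zeta_n\to\zeta$ and $f_n\to f$ uniformly. Then $\cS_T(v_n,\zeta_n,f_n)\to\cS_T(v_0,\zeta,f)$ in $H^s_0$.
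\item For admissible $\eta$, the map $\cR_T(\cdot,\eta)-e^{TL}$ sends bounded subsets of $H^s_0$ to bounded subsets of $H^{s+1}_0$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Asymptotic property]\label{pAS}
Let $\delta_n\to0^+$ and $v_n\to v_0$ in $H^s_0$. Let $\zeta_n,f_n\in E_N$ be independent of time, with $\delta_n\zeta_n\to\psi$ and $\delta_nf_n\to\varphi$. Then $\sup_n\sup_{t\le\delta_n}\|\cS_t(v_n,\zeta_n,f_n)\|_s<\infty$, and
\[
\cS_{\delta_n}(v_n,\zeta_n,f_n)\to y(1)\ \text{ in }H^s_0,\qquad\text{where }y_t=-(\psi y)_x+\varphi,\quad y(0)=v_0 .
\]
\end{proposition}

The dispersion disappears in this limit. The next proposition recovers any prescribed amount of Airy dispersion in vanishing time.

\begin{proposition}[Acceleration of dispersion]\label{pAiry}
Let $\tau>0$. There are $\delta_n\to0^+$, angles $\theta_n$, and smooth functions $\zeta_n:[0,\delta_n]\to\cH(\{\pm n\})$ such that
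\[
\rho_{\theta_n}\cS_{\delta_n}(u,\zeta_n,0)\to e^{-\tau\partial_x^3}u\quad\text{in }H^s_0\text{ as }n\to\infty,
\]
uniformly for $u$ in compact subsets of $H^s_0$.
\end{proposition}

\section{Algebraic Results on Attainable Maps}\label{sec3}

\begin{definition}
For $T\ge0$, let $\fA_T$ be the set of continuous maps $F:H^s_0\to H^s_0$ with the following property. For every compact $K$ and every $\varepsilon>0$, there are $t\in(0,T+\varepsilon)$ and a piecewise constant $\eta:[0,t]\to\cH(I)$ such that $\sup_{u\in K}\|\cR_t(u,\eta)-F(u)\|_s<\varepsilon$. The elements of $\fA:=\fA_0$ are called \emph{attainable}.
\end{definition}

Convergence of maps will always mean uniform convergence on compact sets. For continuous $F$, the convergence $F_n\to F$ is equivalent to $F_n(u_n)\to F(u)$ whenever $u_n\to u$. For uniformly bounded linear maps, it follows from pointwise convergence on $E$.

\begin{lemma}\label{lsemi}
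If $F\in\fA_T$ and $G\in\fA_{T'}$, then $G\circ F\in\fA_{T+T'}$. If $F_n\in\fA_{T_n}$, $T_n\to T$ and $F_n\to F$, then $F\in\fA_T$.
\end{lemma}

\begin{proof}
Given $K$, first choose a solution map $\Phi$ that approximates $G$ on the compact set $F(K)$. By continuity and compactness, there is $\kappa>0$ such that $\|\Phi(y)-\Phi(y')\|_s<\varepsilon$ whenever $y\in F(K)$ and $\|y-y'\|_s<\kappa$. Now approximate $F$ within $\kappa$ on $K$, and concatenate the two controls. The second assertion is immediate from the definition.
\end{proof}

We use this lemma without further mention. Let $E^\rho=\{\psi\in E:\rho\psi=\psi\}$ and $X_\psi u=-(\psi u)_x$.

\begin{lemma}\label{lbasic}
\leavevmode
\begin{enumerate}[(i)]
\item For $\psi\in E^\rho$, the translation $u\mapsto u+\psi$ is attainable.
\item If $\zeta:[0,T]\to E^\rho\cap E_N$ is smooth, then $\cS_T(\cdot,\zeta,0)\in\fA_T$.
\item The maps $e^{X_\psi}$ for $\psi\in E^\rho$, $\rho_\theta$ for $\theta\in\R$, and $e^{-\tau\partial_x^3}$ for $\tau\in\R$ are attainable.
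\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal F$ be the vector space of all $\psi\in E$ such that translation by $t\psi$ is attainable for every real $t$. Proposition \ref{pAS}, with $\zeta_n=0$ and $f_n=\psi/\delta_n$, gives $\cH(I)\subset\mathcal F$. If $\psi\in\mathcal F$ and $\zeta=\delta^{-1/2}\psi$, the same proposition gives
\[
\cR_\delta(u+\zeta,0)-\zeta=\cS_\delta(u,\zeta,L\zeta-\zeta\zeta_x)\to u-\psi\psi_x\qquad(\delta\to0).
\]
So translation by $-t\psi\psi_x$ is attainable for $t\ge0$.

Suppose that $\cH(\{\pm j,\pm k\})\subset\mathcal F$, and let $\psi$ belong to this rotation-invariant space. For large $n$ we have $\psi\psi_x=-\sum_{l=1}^{n-1}\rho_{2\pi l/n}(\psi\psi_x)$. Therefore $\psi\psi_x\in\mathcal F$. By polarization, $(\psi\tilde\psi)_x\in\mathcal F$ for all $\psi,\tilde\psi\in\cH(\{\pm j,\pm k\})$. Hence $\cH(\{\pm(j+k)\})\subset\mathcal F$ if $j+k\neq0$. Thus $\{0\}\cup\{k\ne0:\cH(\{\pm k\})\subset\mathcal F\}$ is a subgroup of $\Z$ containing $I$, and it contains $d\Z$.

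(ii) Let $y_t=Ly+\zeta\zeta_x$ with $y(0)=0$, and put $\xi=\zeta+y$. Both functions take values in $E^\rho\cap E_{2N}$, and
\[
\cS_T(u,\zeta,0)=\cS_T(u,\xi,-\xi\xi_x)+y(T).
\]
Let $t_j=jT/n$, and put $\xi_n(t)=e^{(t-t_j)L}\xi(t_j)$ on $[t_j,t_{j+1})$. If $v=\cS(u,\xi_n,-\xi_n\partial_x\xi_n)$, then $v+\xi_n$ solves the unforced Kawahara equation on each of these intervals. So $\cS_T(\cdot,\xi_n,-\xi_n\partial_x\xi_n)$ is a composition of attainable translations and of free flows of total duration $T$. It belongs to $\fA_T$. Proposition \ref{pST}(i) allows us to let $n\to\infty$.

(iii) By (ii) and Proposition \ref{pAS}, $e^{X_\psi}=\lim_{\delta\to0}\cS_\delta(\cdot,\psi/\delta,0)$ is attainable. This operator pushes the density $u\,dx$ forward by the time-one flow of $\psi\partial_x$. The fields $\cos(dx)\partial_x$ and $\sin(dx)\partial_x$ generate the Lie algebra spanned by themselves and $\partial_x$. Their flows therefore generate the corresponding connected Lie group, the $d$-fold cover of the M\"obius group of the circle. This group contains all rotations.

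For $\tau>0$, the map $e^{-\tau\partial_x^3}$ is now attainable by (ii) and Proposition \ref{pAiry}, with $n$ running through the multiples of $d$. The Airy group is $2\pi$-periodic, which gives all real $\tau$.
\end{proof}

We next choose coordinates adapted to $\rho$. For $k\ge1$, put $\alpha_k=\hat u(k)/\sqrt k$. For $m\ge1$ and $j\in\Z_d=\Z/d\Z$, put
\[
z_{m,j}=q_{m,j}+ip_{m,j}=d^{-1/2}\sum_{(m-1)d<k\le md}\alpha_ke^{2\pi ikj/d}.
\]
We call $z_m=q_m+ip_m$, with $q_m,p_m\in\R^d$, the $m$-th \emph{block}. On each block the change of variables is unitary. Thus
\begin{equation}\label{norm}
\|u\|_s^2\asymp\sum_{m\ge1}m^{2s+1}|z_m|^2 .
\end{equation}
The rotation $\rho$ acts on every $q_m$ and every $p_m$ by the same cyclic shift of the index $j$.

The first $N$ blocks are coordinates on $E_{Nd}$. A map of $E_{Nd}$ is always extended to $H^s_0$ by leaving the other blocks unchanged. The Hamiltonian vector field of a real function $h$ on $E_{Nd}$ is $\dot\alpha_k=i\,\partial h/\partial\bar\alpha_k$. Two equivalent forms are
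\begin{equation}\label{ham}
\frac{d}{dt}\hat u(k)=ik\frac{\partial h}{\partial\hat u(-k)}
\qquad\text{and}\qquad
\dot q=-\tfrac12\nabla_ph,\quad\dot p=\tfrac12\nabla_qh .
\end{equation}
Let $\mathcal G_N$ be the identity component of the group of linear symplectic maps of $E_{Nd}$ that commute with $\rho$. It contains the connected group $U(N)$ acting on $(z_1,\dots,z_N)$. In particular it contains the permutations of the blocks and the multiplication of one block by $i$.

\begin{lemma}\label{llin}
$\mathcal G_N\subset\fA$ for every $N$.
\end{lemma}

\begin{proof}
The Lie algebra of $\mathcal G_N$ is spanned by the Hamiltonian fields of
\[
h=2\operatorname{Re}\big(\kappa\,\hat u(-k)\hat u(-l)\big),\qquad\kappa\in\mathbb C,\quad0<|k|,|l|\le Nd,\quad k+l\in d\Z .
\]
Since $\mathcal G_N$ is connected, it suffices to attain the flows of these fields.

Suppose first that $k+l\ne0$. Put
\[
\psi(t)=-2\operatorname{Re}\big(\kappa e^{i(k+l)x+i(k^3+l^3)t}\big)\in E^\rho,\qquad Y(t)=e^{t\partial_x^3}X_{\psi(t)}e^{-t\partial_x^3}.
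\]
The entry of $Y(t)$ that sends mode $j-k-l$ to mode $j$ is $ij\kappa e^{-3it(k+l)(j-k)(j-l)}$. The other nonzero entries are the conjugate ones. Averaging over $t\in[0,2\pi]$ keeps only $j=k$ and $j=l$. By \eqref{ham}, the average $\bar Y$ is the Hamiltonian field of $h$, or half of it if $k=l$.

By Lemma \ref{lbasic}(iii), the operator $F_n=\prod_{j=1}^n\exp\big(n^{-2}Y(2\pi j/n)\big)$ is attainable. The transport estimate (see \eqref{linest} below) gives $\|e^{\sigma Y(t)}\|_{H^r\to H^r}\le e^{C_r|\sigma|}$ for all $r\ge0$. Thus $\|F_n\|_{H^s\to H^s}\le e^{C/n}$.

Fix $N'\ge Nd$. On $E_{N'}$ we have $n^{-1}\sum_jY(2\pi j/n)=\bar Y$ for large $n$. Taylor's formula then gives
\[
\|F_nu-e^{\bar Y/n}u\|_s\le Cn^{-2}\|u\|_{s+2},\qquad u\in E_{N'}.
\]
Since $e^{t\bar Y}$ preserves $E_{N'}$, the identity
\[
F_n^n-e^{\bar Y}=\sum_{j=0}^{n-1}F_n^{n-1-j}(F_n-e^{\bar Y/n})e^{j\bar Y/n}
\]
shows that $F_n^nu\to e^{\bar Y}u$ for $u\in E_{N'}$. The operators $F_n^n$ are uniformly bounded, so $e^{\bar Y}\in\fA$. As $\kappa$ is arbitrary, the whole flow is attainable.

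If $k+l=0$, we may take $k>0$, and the flow rotates the phase of $\alpha_k$. Take $k'>k$ with $k'\equiv k\pmod d$. The flows just obtained for the pair $(k,-k')$ generate $SU(2)$ acting on $(\alpha_k,\alpha_{k'})$. So $(\alpha_k,\alpha_{k'})\mapsto(e^{it}\alpha_k,e^{-it}\alpha_{k'})$ is attainable. Let $k'\to\infty$.
\end{proof}

For a $C^1$ function $h$ of $q=(q_1,\dots,q_N)$, define the \emph{shear} $\Sigma_h(q,p)=(q,p+\nabla h(q))$.

\begin{lemma}\label{lshear}
If $h\in C^1((\R^d)^N)$ and $h\circ\rho=h$, then $\Sigma_h\in\fA$.
\end{lemma}

\begin{proof}
Let $\cV$ be the set of real polynomials $h$, in finitely many of the $q_m$, such that $\Sigma_{th}\in\fA$ for all real $t$. It is a vector space because $\Sigma_h\Sigma_{h'}=\Sigma_{h+h'}$. By Weierstrass approximation and averaging, every $\rho$-invariant $C^1$ function is a $C^1_{\rm loc}$ limit of invariant polynomials. So it suffices to show that $\cV$ contains all invariant polynomials.

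\smallskip\noindent\emph{Step 1: one cubic.}
Let $\psi(q)\in E_{5d}$ be the function with coordinates $(q,0)$, where $q=(q_1,\dots,q_5)$. Set
\[
h_*(q)=-\frac1{24\pi}\int_\T\psi(q)^3\,dx .
\]
On $E_{5d}$, the Hamiltonian field of $-\frac1{12\pi}\int u^3$ is $-P_{5d}(uu_x)$. By \eqref{ham}, the $p$-component of $-P_{5d}(\psi\psi_x)$ is therefore $\nabla h_*(q)$.

Let $\Lambda_\mu(q,p)=(\mu q,p/\mu)$, which belongs to $\mathcal G_5$ for $\mu>0$. Fix $t>0$ and put $\delta=t\mu^{-3}$. We claim that
\begin{equation}\label{cubic}
\Lambda_\mu^{-1}\cR_\delta(\Lambda_\mu\,\cdot\,,0)\to\Sigma_{th_*}\qquad(\mu\to\infty).
\end{equation}
Let $u_\mu\to u$, and let $(q^\mu,p^\mu)$ be the first five blocks of $u_\mu$. With $\psi=\psi(q^\mu)$, write the free solution starting at $\Lambda_\mu u_\mu$ as $\mu\psi+v$. Then $v$ solves \eqref{ext} with $\zeta=\mu\psi$ and $f=\mu L\psi-\mu^2\psi\psi_x$. Also $v(0)\to(\Id-P_{5d})u$, $\delta\zeta\to0$ and $\delta f\to0$.

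By Proposition \ref{pAS}, $v$ is uniformly bounded and $v(\delta)\to(\Id-P_{5d})u$. Projecting \eqref{ext} onto $E_{5d}$ and integrating in time gives
\[
P_{5d}\big(v(\delta)-v(0)\big)=-t\mu^{-1}P_{5d}(\psi\psi_x)+O(\mu^{-2}).
\]
After $\Lambda_\mu^{-1}$ is applied, the first five blocks are
\[
\big(q^\mu+O(\mu^{-2}),\ p^\mu+t\nabla h_*(q^\mu)+O(\mu^{-1})\big).
\]
This proves \eqref{cubic}. Conjugation by $-\Id\in\mathcal G_5$ changes the sign of $t$. Hence $h_*\in\cV$.

\smallskip\noindent\emph{Step 2: linear substitutions.}
For a diffeomorphism $\phi$ of $(\R^d)^N$, let $\tilde\phi(q,p)=(\phi(q),d\phi(q)^{-\top}p)$. Then
\begin{equation}\label{conj}
\tilde\phi^{-1}\Sigma_h\tilde\phi=\Sigma_{h\circ\phi}.
\end{equation}
Let $h\in\cV$, and let $A$ be a linear map that commutes with $\rho$. If $A$ is near the identity, then $\tilde A\in\mathcal G_N$, so $h\circ A\in\cV$. The map $A\mapsto h\circ A$ is polynomial and takes values in a finite-dimensional space. Hence $h\circ A\in\cV$ for every real $A$ commuting with $\rho$, invertible or not. For the same reason, $h\circ A\in\cV\otimes\mathbb C$ for every complex $A$ commuting with $\rho$.

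The complex coordinates $y_{m,r}=d^{-1/2}\sum_jq_{m,j}e^{-2\pi irj/d}$, $r\in\Z_d$, diagonalize $\rho$. In these coordinates,
\[
h_*=-\frac1{12}\sum_{\substack{k_1+k_2+k_3=0\\0<|k_\nu|\le5d}}\ \prod_{\nu=1}^3|k_\nu|^{1/2}\,y_{\lceil|k_\nu|/d\rceil,\,k_\nu}.
\]
All terms have the same sign, so none cancel. Let $r_1+r_2+r_3=0$ in $\Z_d$. Choose $k_1\in(d,2d]$ and $k_2\in(2d,3d]$ in the classes $r_1$ and $r_2$. Then $k_1+k_2\in(3d,5d]$. So $y_{2,r_1}y_{3,r_2}y_{m,r_3}$ has a nonzero coefficient in $h_*$ for some $m\in\{4,5\}$.

Replace these three variables by $t_1y_{1,r_1}$, $t_2y_{2,r_2}$ and $t_3y_{3,r_3}$, and all other variables by zero. This substitution commutes with $\rho$. Taking the coefficient of $t_1t_2t_3$, we find $y_{1,r_1}y_{2,r_2}y_{3,r_3}\in\cV\otimes\mathbb C$. Summing over the triples gives $h_3\in\cV$, where
\[
h_\ell(q)=\sum_{j\in\Z_d}q_{1,j}q_{2,j}\cdots q_{\ell,j}.
\]

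\smallskip\noindent\emph{Step 3: all degrees.}
Let $J$ multiply $z_1$ by $i$. A direct computation gives $J^{-1}\Sigma_{\pm h_3}J=\tilde\phi^{\pm1}$, where $\phi$ replaces $q_{1,j}$ by $q_{1,j}+q_{2,j}q_{3,j}$ for all $j$. By \eqref{conj} and permutation of blocks, $\cV$ is invariant under the substitution
\[
q_{\ell,j}\mapsto q_{\ell,j}+q_{\ell+1,j}q_{\ell+2,j}\qquad(j\in\Z_d).
\]
Apply it to $h_\ell$, subtract $h_\ell$ and relabel the blocks. This shows that $h_\ell\in\cV$ implies $h_{\ell+1}\in\cV$. Since $h_1\in\cV$ by Lemma \ref{lbasic}(i), every $h_\ell$ lies in $\cV$.

Finally, the substitutions $q_\nu\mapsto\rho^{j_\nu}q_{m_\nu}$, $1\le\nu\le\ell$, are allowed by Step 2. They turn $h_\ell$ into the sum of the $d$ cyclic shifts of an arbitrary monomial of degree $\ell$. These sums and the constants span the invariant polynomials.
\end{proof}

\section{Approximate Controllability of Ensembles}\label{sec4}

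We deduce the main theorem from a small-time statement, whose proof closes the section.

\begin{proposition}\label{psmall}
Every continuous map $F:H^s_0\to H^s_0$ that commutes with $\rho$ is attainable.
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{main}]
\textbf{Sufficiency.} Assume \eqref{compat}. The formula $F(\rho^ju)=\rho^jF(u)$ then extends $F$ to a well-defined continuous map on the compact set $\bigcup_j\rho^jK$. Dugundji's theorem \cite{Dug} states that a continuous map from a closed subset of a metric space into a normed space extends continuously to the whole space. Take such an extension and replace it by $d^{-1}\sum_{j\in\Z_d}\rho^{-j}F\rho^j$. We may thus assume that $F$ is defined on $H^s_0$ and commutes with $\rho$.

By Remark \ref{rev} and Proposition \ref{psmall}, the map $G=\cR_T(\cdot,0)^{-1}\circ F$ is attainable. The free flow is jointly continuous in time and data, and $G(K)$ is compact. So there is $\kappa\in(0,T)$ such that
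\[
\|\cR_{T-t}(y,0)-F(u)\|_s\le\varepsilon\quad\text{if }u\in K,\ 0<t<\kappa,\ \|y-G(u)\|_s<\kappa .
\]
Choose a control that approximates $G$ within $\kappa$ on $K$ in a time $t<\kappa$. Extending it by zero to $[0,T]$ gives the required control.

\textbf{Necessity.} Every element of $\cH(I)$ is fixed by $\rho$. By uniqueness, $\cR_T(\rho u,\eta)=\rho\cR_T(u,\eta)$. Passing to the limit gives \eqref{compat}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The powers of $\rho$ that fix $u_0$ are the rotations $\rho_\theta$ with $k\theta\in2\pi\Z$ for all $k\in I\cup\operatorname{supp}\hat u_0$. These are the powers of $\rho_{2\pi/d_0}$. For $K=\{u_0\}$ and $F(u_0)=u_1$, condition \eqref{compat} therefore says that $\rho_{2\pi/d_0}u_1=u_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
If $K$ is compact, apply Theorem \ref{main}. Conversely, suppose that $\cR_T(K,\eta)$ lies within $\varepsilon$ of $u_1$. Then $K$ is bounded by Remark \ref{rev}. By Proposition \ref{pST}(ii), $e^{TL}K$ lies within $\varepsilon$ of a relatively compact set. This holds for every $\varepsilon>0$, and $e^{TL}$ is an isometry. So the closed set $K$ is totally bounded, hence compact.
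\end{proof}

\begin{proof}[Proof of Proposition \ref{psmall}]
\emph{Step 1: creating and removing empty blocks.}
Let $\sS(z_1,z_2,\dots)=(0,z_1,z_2,\dots)$, and let $\Pi_N\in\mathcal G_N$ send $(z_1,\dots,z_N)$ to $(z_N,z_1,\dots,z_{N-1})$. Neither $\Pi_N$ nor $\Pi_N^{-1}\sS$ raises the index of a block by more than one. By \eqref{norm}, both families are uniformly bounded on $H^s_0$. On $E$ they converge to $\sS$ and $\Id$ respectively. Therefore
\begin{equation}\label{shift}
\sS\in\fA,\qquad\text{and}\qquad\sS\circ G\in\fA\ \Longrightarrow\ G\in\fA .
\end{equation}

\smallskip\noindent\emph{Step 2: a map that is not symplectic.}
For $t\in\R$, let $\Gamma_t$ replace $p_1$ by $p_1+tq_2$ and leave all other coordinates unchanged. For $\sigma>0$, put $\vartheta_j=q_{3,j}/\sigma^2$ and
\[
g_1=\sigma\sum_j(q_{1,j}\cos\vartheta_j+q_{2,j}\sin\vartheta_j),\qquad
g_2=t\sigma\sum_jq_{4,j}(q_{1,j}\sin\vartheta_j-q_{2,j}\cos\vartheta_j).
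\]
Both functions are $\rho$-invariant, so their shears are attainable by Lemma \ref{lshear}.

Apply $\sS^2$, then $\Sigma_{g_1}$, and then multiply the first two blocks by $-i$. Since $\nabla_{q_3}g_1=0$ where $q_1=q_2=0$, the resulting state agrees with $\sS^2u$ from the third block on. Its first two blocks are
\[
q_{1,j}=\sigma\cos\vartheta_j,\qquad q_{2,j}=\sigma\sin\vartheta_j,\qquad p_1=p_2=0 .
\]
At this state,
\[
\nabla_{q_3}g_2=tq_4,\qquad\nabla_{q_4}g_2=0,\qquad|\nabla_{q_1}g_2|+|\nabla_{q_2}g_2|\le2|t|\sigma|q_4| .
\]
Applying $\Sigma_{g_2}$ thus gives $\sS^2\Gamma_tu+O(\sigma)$, uniformly on bounded sets. Let $\sigma\to0$ and use \eqref{shift}. We obtain $\Gamma_t\in\fA$.

\smallskip\noindent\emph{Step 3: all matrices.}
Let real $2N\times2N$ matrices act on $\mathbf x=(q_1,p_1,\dots,q_N,p_N)\in(\R^d)^{2N}$ by linear combinations of the $2N$ vector entries. Let $N\ge2$, and let $e_{jk}$ denote the matrix units.

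Conjugate $\Gamma_t$ by permutations of blocks and by multiplications of a block by $i$. This gives every $\Id+te_{jk}$ with $j,k$ in different blocks. If $j\ne k$ lie in the same block, choose $l$ in another block. Then $\Id+te_{jk}$ is the commutator of $\Id+te_{jl}$ and $\Id+e_{lk}$. Hence $SL(2N,\R)\subset\fA$.

For invertible $A$, we have $\sS A=\operatorname{diag}\big((\det A)^{-1},1,A\big)\sS$. So $A\in\fA$ by \eqref{shift}. By density, every real $2N\times2N$ matrix is attainable.

\smallskip\noindent\emph{Step 4: all maps.}
Let $f$ be a polynomial map of $(\R^d)^{2N}$ that commutes with $\rho$. Write $q'=(q_1,\dots,q_{2N})$ and $q''=(q_{2N+1},\dots,q_{4N})$, and define $p''$ in the same way. Let $\mathbf x$ be the first $N$ blocks of $u$. Apply the following attainable maps in order:
\begin{enumerate}[(a)]
\item the shift $\sS^{4N}$;
\item a matrix on the first $5N$ blocks that sets $q'=\mathbf x$ and makes their other coordinates zero;
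\item the shear of the invariant function $\langle q'',f(q')\rangle$, which sets $p''=f(\mathbf x)$;
\item a matrix on the first $5N$ blocks that copies $p''$ into blocks $4N+1,\dots,5N$ and erases the first $4N$ blocks.
\end{enumerate}
The composition is $\sS^{4N}\circ f$. By \eqref{shift}, $f\in\fA$. Polynomial approximation and averaging extend this to every continuous map of $E_{Nd}$ that commutes with $\rho$. In particular, the maps
\[
u\mapsto P_{Nd}F(P_{Nd}u)+(\Id-P_{Nd})u
\]
are attainable. They converge to $F$ as $N\to\infty$.
\end{proof}

\section{Proof of Propositions \ref{pWP}--\ref{pAiry}}\label{sec5}

\subsection{The Normal Form and Its Properties}
Let $r\ge0$. For nonzero integers $k,l$,
\[
\big|k|k|^{2r}-l|l|^{2r}\big|\le C|k-l|^{1+r}|k|^r|l|^r .
\]
Symmetrizing in Fourier variables gives $|\langle(\zeta y)_x,y\rangle_r|\le C\|\zeta\|_{r+2}\|y\|_r^2$ for real mean-zero $\zeta,y$. The energy method, with uniqueness by duality, shows that $y_t=Ly-(\zeta y)_x+g$ is well posed in $H^r_0$, with
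\begin{equation}\label{linest}
\|y(t)\|_r\le\exp\Big(C\int_0^t\|\zeta\|_{r+2}\Big)\Big(\|y(0)\|_r+\int_0^t\|g\|_r\Big).
\end{equation}
The same estimate holds when $L$ is replaced by any real multiple of $L$, including zero.

For $M\ge1$ and mean-zero $f,g$, possibly complex, define the mean-zero function $\cB(f,g)$ by
\[
\widehat{\cB(f,g)}(k)=-\sum_{\substack{k_1+k_2=k,\ k_1k_2\neq0\\\max(|k_1|,|k_2|)>M}}\frac{\hat f(k_1)\hat g(k_2)}{2k_1k_2\big(5(k_1^2+k_1k_2+k_2^2)+3\big)},\qquad k\ne0 .
\]
Put $\{f,g\}_r=\|f\|_r\|g\|+\|f\|\|g\|_r$, and
\[
G_0(v)=-\tfrac12\big((P_Mv)^2\big)_x-\cB\big(v,(v^2)_x\big),\qquad
G_1(\zeta,v)=\big(\zeta\cB(v,v)\big)_x-2\cB\big(v,(\zeta v)_x\big).
\]

\begin{lemma}\label{lNF}
Let $r\ge0$, and let $j,l\ge0$ be integers with $j+l\le3$. With constants independent of $M$,
\begin{align}
\|\cB(f,\partial_x^jg)\|_{r+l}&\le CM^{j+l-3}\{f,g\}_r,\label{B}\\
\|G_0(v)\|_r+M^{-1}\|G_0(v)\|_{r+1}&\le CM^{3/2}(\|v\|+\|v\|^2)\|v\|_r,\label{G0}\\
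\|G_1(\zeta,v)\|_r&\le CM^{-2}\|\zeta\|_{r+2}\|v\|\|v\|_r,\label{G1}\\
\|G_1(\cos nx,v)\|&\le CM^{-2}\|v\|^2\qquad(1\le n\le M).\label{G1n}
\end{align}
The corresponding multilinear bounds also hold. If $v\in C([0,T];H^0_0)$ solves \eqref{ext}, then $z=\cT(v):=v+\cB(v,v)$ solves
\begin{equation}\label{NF}
z_t=Lz-(\zeta z)_x+f+G_0(v)+G_1(\zeta,v)+2\cB(v,f).
\end{equation}
\end{lemma}

\begin{proof}
Let $k_+$ and $k_-$ be the larger and the smaller of $|k_1|,|k_2|$. The symbol of $\cB$ is $O(k_-^{-1}k_+^{-3})$. After multiplication by $|k|^{r+l}|k_2|^j$, it is $O(M^{j+l-3}k_+^r/k_-)$. Young's inequality and $\sum_k|\hat g(k)/k|\le C\|g\|$ give \eqref{B}.

Since $|k|^r|\widehat{fg}(k)|\le C\{f,g\}_r$, we can write $(fg)_x=h_{xx}$ with $\|h\|_r\le C\{f,g\}_r$. So \eqref{B} with $j=2$ bounds the cubic term of $G_0$. Bernstein's inequality bounds its quadratic term. This proves \eqref{G0}.

Estimate \eqref{G1} follows from \eqref{B} and $\|\zeta g\|_r\le C\|\zeta\|_{r+1}\|g\|_r$. For $\zeta=\cos nx$, the bounds $\|\zeta\|_{L^\infty}=1$ and $\|\zeta_x\|_{L^\infty}\le M$ give \eqref{G1n}.

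For $k=k_1+k_2$ we have
\[
(k^5+k^3)-(k_1^5+k_1^3)-(k_2^5+k_2^3)=kk_1k_2\big(5(k_1^2+k_1k_2+k_2^2)+3\big).
\]
Hence $2\cB(v,Lv)-L\cB(v,v)=\frac12\big(v^2-(P_Mv)^2\big)_x$, which gives \eqref{NF} for smooth $v$.

For an $L^2$ solution, apply the product rule to each term $\hat v(k_1)\hat v(k_2)$. For fixed $k$, the symbol of $\cB$ is $O(k_1^{-4})$ and $k_1^5+k_1^3+k_2^5+k_2^3=O(k_1^4)$. The remaining terms of $\partial_t\hat v(k_1)$ are $O(|k_1|)$. So the series of derivatives converges absolutely, with a bound uniform in $t$, and it may be integrated term by term.
\end{proof}

\subsection{Proof of Propositions \ref{pWP} and \ref{pST}}
\begin{proof}
We use the following case of \cite[Proposition 2.1]{AM}. If $m\ge2$ is an integer, $u_0\in H^m_0$ and $\eta\in L^2(0,T;H^m_0)$, then \eqref{ctrl} has a unique solution in $C([0,T];H^m_0)$. On each interval where $\zeta,f$ are smooth, $v+\zeta$ solves \eqref{ctrl} with $\eta=f+\zeta_t-L\zeta+\zeta\zeta_x$. So smooth $v_0$ give global solutions of \eqref{ext} that are smooth in $x$.

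For these solutions, $\frac d{dt}\|v\|\le\frac12\|\zeta_x\|_{L^\infty}\|v\|+\|f\|$. Hence $\|v\|\le C(R)$. By \eqref{B}, we can choose $M=M(s,R)$ with $\|\cB(v,v)\|_s\le\frac12\|v\|_s$. The source terms in \eqref{NF} then have $H^s$ norm at most
\[
\|f\|_s+C(1+\|\zeta\|_{s+2}+\|f\|_s)\|z\|_s .
\]
Estimate \eqref{linest} and Gronwall's lemma give $\|v\|_s\le C(s,T,R)$.

Now let $v,v'\in C([0,T];H^s_0)$ be any two solutions with the same $\zeta,f$. For $M$ large in terms of their norms,
\[
\tfrac12\|v-v'\|_s\le\|\cT(v)-\cT(v')\|_s\le2\|v-v'\|_s .
\]
Subtract the two equations \eqref{NF}, and use the multilinear bounds, \eqref{linest} and Gronwall's lemma. This gives the Lipschitz estimate and uniqueness. Approximation by smooth data gives existence. Proposition \ref{pWP} is proved.

In Proposition \ref{pST}(i), the Lipschitz constants are uniform in $n$. So it suffices to treat $v_n=v_0$ with $v_0$ smooth. The limit solution is then smooth in $x$. The difference of the two equations \eqref{NF} contains the additional term $((\zeta_n-\zeta)z)_x$, and other terms that are linear in $\zeta_n-\zeta$ or $f_n-f$. All of them tend to zero in $L^1(0,T;H^s)$, and the same Gronwall argument applies.

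For (ii), take $\zeta=0$ and $f=\eta$ in \eqref{NF}. By \eqref{B} and \eqref{G0}, the functions $\cB(v,v)$, $G_0(v)$ and $\cB(v,\eta)$ are bounded in $H^{s+1}$ when $v$ is bounded in $H^s$. Duhamel's formula gives the assertion.
\end{proof}

\subsection{Proof of Proposition \ref{pAS}}
\begin{proof}
Extend $\zeta_n,f_n$ by zero after time $\delta_n$. Proposition \ref{pWP} gives the uniform bound. Let $y_n$ solve
\[
\partial_ty_n=\delta_nLy_n-(\delta_n\zeta_ny_n)_x+\delta_nf_n,\qquad y_n(0)=v_n .
\]
Lemma \ref{lNF} and \eqref{linest} give, for every $M\ge1$,
\[
\|\cS_{\delta_n}(v_n,\zeta_n,f_n)-y_n(1)\|_s\le C(\delta_nM^{3/2}+M^{-2}).
\]
The right side tends to zero for $M=\delta_n^{-1/2}$.

If $v_0$ is smooth, $y_n-y$ solves the linear equation for $y_n$ with the source replaced by
\[
\delta_nLy-\big((\delta_n\zeta_n-\psi)y\big)_x+\delta_nf_n-\varphi .
\]
This source tends to zero in $L^1(0,1;H^s)$, so $y_n(1)\to y(1)$. The general case follows by density, since \eqref{linest} is uniform in $n$.
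\end{proof}

\subsection{Proof of Proposition \ref{pAiry}}
\begin{proof}
Fix $R\ge1$ and an integer $m>s$, and put $r=5m+5$. Constants, and the lower bound imposed on $n$, may depend on $\tau,R,s,m$. They are independent of $n$ and of the parameter $N$ below, unless stated otherwise. We allow complex-valued functions, and $B(R)$ denotes the open ball of radius $R$ in complex mean-zero $L^2$. We write $D=-i\partial_x$.

\smallskip\noindent\emph{Step 1: the travelling wave.}
Choose a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=4/5$. Set
\[
c=n^4,\qquad\epsilon=n^{-1/10},\qquad\delta=\delta_n=\tau n^{-9/5},\qquad M=n^{11/10},
\]
\[
a(t)=\epsilon\chi(t/\delta),\qquad\zeta_n(t,x)=2c\,a(t)\cos n(x-ct).
\]
For large $n$ these choices give
\begin{equation}\label{param}
n\le M,\qquad M^{3/2}\le\frac{C\epsilon}\delta,\qquad cM^{-2}=\frac\tau\delta,\qquad c\delta\ge1,\qquad\frac54n^2\int_0^\delta a^2\,dt=\tau .
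\end{equation}
The function $V(t)=\rho_{ct}\cS_t(u,\zeta_n,0)$ solves
\begin{equation}\label{Veq}
V_t=\mathcal L(a(t))V-VV_x,\qquad\mathcal L(a)V=LV+cV_x-2ca\,(V\cos nx)_x .
\end{equation}

\smallskip\noindent\emph{Step 2: diagonalization of $\mathcal L(a)$.}
In this step $a$ is a small complex parameter. Let $\Omega(\xi)=\xi^5+n^{-2}\xi^3+\xi$ and $\Delta_l(\xi)=\Omega(\xi+l)-\Omega(\xi)$. For an integer $l\ne0$,
\[
\Delta_l(\xi)/l\ge1+5\int_0^1(\xi+tl)^4\,dt\ge C^{-1}(1+\xi^4+l^4).
\]
The derivatives of $\Delta_l/l$ are $O(1+\xi^4+l^4)$. Thus $(\xi+l)/\Delta_l$ and $\xi/\Delta_l$ are bounded in $C^4_b(\R)$, uniformly in $l$ and $n$. With $\gamma_0=1$, consider the system
\begin{equation}\label{gamma}
\gamma_l=a\,\frac{(\xi+l)(\gamma_{l-1}+\gamma_{l+1})-\xi(\gamma_1+\gamma_{-1})\gamma_l}{\Delta_l(\xi)},\qquad l\ne0 .
\end{equation}
For $|a|<a_0$, with $a_0$ independent of $n$, the right side is a contraction of the unit ball for the norm $\sum_{l\ne0}2^{|l|}\|\gamma_l\|_{C^4_b}$. The solution is holomorphic in $a$ and has norm $O(|a|)$. By uniqueness, it is real for real $a$, and $\gamma_{-l}(-\xi,a)=\gamma_l(\xi,a)$. Equation \eqref{gamma} also gives $\gamma_l(-l,a)=0$ for $l\ne0$.

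Define
\[
U(a)=\sum_{l\in\Z}e^{ilnx}\gamma_l(D/n,a),\qquad g(\xi,a)=a(\gamma_1+\gamma_{-1})(\xi,a),
\]
\[
w(k)=k+\frac{k^5+k^3}c,\qquad\lambda(a,k)=c\,w(k)-ck\,g(k/n,a).
\]
Since $\gamma_l(-l,a)=0$, the operator $U(a)$ preserves mean zero. For real $a$ it preserves real functions. For $0\le\sigma\le r$, multiplication by $e^{ilnx}$ has norm at most $(1+|l|)^\sigma$ for the norm $\|(1+|D|/n)^\sigma\cdot\|_{L^2}$. In these norms, therefore, $\|U(a)-\Id\|\le C|a|$. We decrease $a_0$ so that this is at most $1/8$.

For $\xi=k/n$, the coefficient of $e^{i(k+ln)x}$ in $\mathcal L(a)U(a)e^{ikx}$ is
\[
in^5\big(\Omega(\xi+l)\gamma_l-a(\xi+l)(\gamma_{l-1}+\gamma_{l+1})\big)=in^5\big(\Omega(\xi)-\xi g\big)\gamma_l .
\]
Here we used \eqref{gamma} for $l\ne0$ and the definition of $g$ for $l=0$. Hence
\begin{equation}\label{diag}
\mathcal L(a)U(a)=iU(a)\lambda(a,D).
\end{equation}

The function $g$ is even in $\xi$. By \eqref{gamma}, $g=a^2(b(\xi)+b(-\xi))+O(|a|^3)$ in $C^4_b$, where
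\[
b(\xi)=\frac{1+\xi}{\Delta_1(\xi)}=\frac{1+\xi}{2+5\xi+10\xi^2+10\xi^3+5\xi^4+n^{-2}(1+3\xi+3\xi^2)} .
\]
Up to $O(n^{-2})$, the first three Taylor coefficients of $b$ at $0$ are $\frac12$, $-\frac34$ and $-\frac58$. Therefore
\begin{equation}\label{gexp}
g(\xi,a)-g(0,a)=-\tfrac54a^2\xi^2\big(1+O(n^{-2}+|a|+\xi^2)\big).
\end{equation}

\smallskip\noindent\emph{Step 3: reduction to a small perturbation.}
Let $n$ be large and $Z\in B(5R)$. By \eqref{B}, the iteration $V\mapsto Z-\cB(V,V)$ converges to the unique $V=\cT^{-1}(Z)\in B(6R)$. The map $\cT^{-1}$ is holomorphic, and $\|\cT^{-1}(Z)-Z\|\le CM^{-3}$. Estimate \eqref{B} is linear in the highest norm. So also $\|\cT^{-1}(Z)\|_r\le2\|Z\|_r$, and $\cT^{-1}$ is Lipschitz in $H^r$ on $H^r$-bounded subsets of $B(5R)$.

Write $\cT(V)=U(a(t))W$. Since $\cB$ commutes with rotations, \eqref{NF} and \eqref{diag} turn \eqref{Veq} into
\begin{equation}\label{Weq}
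W_t=i\lambda(a(t),D)W+\cK(t,W),\qquad W(0)=\cT(u),
\end{equation}
where, with $U=U(a(t))$ and $V=\cT^{-1}(UW)$,
\[
\cK(t,W)=-a'\,U^{-1}(\partial_aU)W+U^{-1}G_0(V)+a\cdot2c\,U^{-1}G_1(\cos nx,V).
\]
The coefficients of $a'$, $1$ and $a$ in this formula are holomorphic in $(a,W)$ for $|a|<a_0$ and $W\in B(4R)$. By \eqref{G0}, \eqref{G1n} and \eqref{param}, their $L^2$ norms are at most $C$, $C\epsilon/\delta$ and $C/\delta$ respectively. Cauchy's estimates and $|a^{(j)}|\le C\epsilon\delta^{-j}$ give
\begin{equation}\label{Kest}
\|\partial_t^jd_W^l\cK(t,W)\|\le C\epsilon\delta^{-1-j},\qquad W\in B(3R),\quad j+l\le m .
\end{equation}

The propagator of $i\lambda(a(t),D)$ is an isometry of every Sobolev space. For $u\in B(2R)$, Picard iteration therefore solves \eqref{Weq} on $[0,\delta]$. The solution stays in $B(3R)$ and is holomorphic in $u$. If $u\in H^r$, it stays in $H^r$. Indeed, $\cK$ grows at most linearly in $H^r$ and is Lipschitz in $H^r$ on $H^r$-bounded subsets of $B(3R)$, with constants that may depend on $n$.

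For $u\in H^r$, the function $V=\cT^{-1}(UW)$ does solve \eqref{Veq}. To see this, let $e=V_t-\mathcal LV+VV_x$. The computation leading to \eqref{Weq} gives $e+2\cB(V,e)=0$, so $e=0$ by \eqref{B}. It follows that $V,W\in C^j([0,\delta];H^{r-5j})$ for $j\le m+1$.

Set
\[
\vartheta_n=c\int_0^\delta\big(1-g(0,a(t))\big)\,dt,\qquad\theta_n=c\delta-\vartheta_n,\qquad\Psi_n(u)=\rho_{-\vartheta_n}V(\delta).
\]
The map $\Psi_n:B(2R)\to B(6R)$ is holomorphic. For real $u$, uniqueness and density give $\Psi_n(u)=\rho_{\theta_n}\cS_\delta(u,\zeta_n,0)$.

\smallskip\noindent\emph{Step 4: convergence in $L^2$.}
Near $t=0$ and $t=\delta$ we have $a=0$ and $U=\Id$. By \eqref{Weq} and \eqref{Kest},
\[
\|\Psi_n(u)-e^{i\Theta_n(D)}u\|\le C\epsilon,\qquad\Theta_n(k)=\int_0^\delta\lambda(a(t),k)\,dt-k\vartheta_n .
\]
For fixed $k$, \eqref{gexp} and \eqref{param} give
\[
\Theta_n(k)=\delta(k^5+k^3)-ck\int_0^\delta\big(g(k/n,a)-g(0,a)\big)\,dt\longrightarrow\tau k^3 .
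\]
Consequently, for every fixed $N$,
\begin{equation}\label{L2conv}
\sup_{u\in E_N\cap B(R)}\|\Psi_n(u)-e^{-\tau\partial_x^3}u\|\to0 .
\end{equation}

\smallskip\noindent\emph{Step 5: a uniform bound on high frequencies.}
We prove that, uniformly in $N\ge1$ and large $n$,
\begin{equation}\label{Bern}
\|\Psi_n(u)\|_m\le CN^m\qquad\text{if }u\in B(2R)\text{ and }\operatorname{supp}\hat u\subset[-N,N].
\end{equation}
Space derivatives of $V$ become large while the wave is on. We therefore propagate time derivatives, and compare them with space derivatives only at the two endpoints. Put
\[
\nu=w(N)\ge1,\qquad V_j=(c^{-1}\partial_t)^jV,\qquad W_j=(c^{-1}\partial_t)^jW,\qquad|f|_\sigma=\big\||w(D)|^\sigma f\big\| .
\]

\emph{(a) Comparison at the endpoints.}
Let $k=k_1+k_2$ with $|k_1|\ge|k_2|\ge1$. Then $|w(k)|\le32|w(k_1)|$ and $|kk_2|\le2k_1^2\le2n|w(k_1)|$. Young's inequality gives
\[
c^{-1}|(fh)_x|_\sigma\le Cn^{-3}\big(|f|_{\sigma+1}\|h\|+\|f\|\,|h|_{\sigma+1}\big).
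\]
Near $t=0$ and $t=\delta$, equation \eqref{Veq} yields
\[
V_{j+1}=iw(D)V_j-\frac1{2c}\sum_{l=0}^j\binom jl(V_lV_{j-l})_x .
\]
At these two times, for integers $j,\sigma\ge0$ with $j+\sigma<m$, we thus have
\begin{equation}\label{ends}
\Big||V_{j+1}|_\sigma-|V_j|_{\sigma+1}\Big|\le Cn^{-3}\sum_{l=0}^j\|V_{j-l}\|\,|V_l|_{\sigma+1}.
\end{equation}
At $t=0$ we have $|V_0|_\sigma\le2R\nu^\sigma$. Induction on $j$ in \eqref{ends} gives $|V_j(0)|_\sigma\le C\nu^{j+\sigma}$ for $j+\sigma\le m$. Since $W=\cT(V)$ near $t=0$, it follows that $\|W_j(0)\|\le C\nu^j$ for $j\le m$.

\emph{(b) Propagation.}
With $W_{-1}=0$, we claim that
\begin{equation}\label{Wj}
\|W_j(t)\|+\|\partial_xW_{j-1}(t)\|\le C\nu^j,\qquad0\le t\le\delta,\quad0\le j\le m .
\end{equation}
This is known for $j=0$. Let $j\ge1$, and assume it for all smaller indices. The definition of $\lambda$ and the bound $c\delta\ge1$ give
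\[
|\lambda(a(t),k)|\ge\tfrac12c|k|,\qquad\big|(c^{-1}\partial_t)^l\lambda(a(t),k)\big|\le C|k|/\delta\quad(1\le l\le m).
\]
Differentiate \eqref{Weq}, and use \eqref{Kest}, the chain rule and the induction hypothesis. For $l\le j$ we obtain
\[
\partial_tW_l=i\lambda(a(t),D)W_l+F_l,\qquad\|F_l\|\le\frac C\delta\big(\|W_l\|+\|\partial_xW_{l-1}\|+\nu^l\big).
\]
For $l=j-1$, the left side of the equation is $cW_j$. Hence
\[
\|\partial_xW_{j-1}\|\le2\|W_j\|+C\nu^{j-1}.
\]
For $l=j$ we now get $\frac d{dt}\|W_j\|\le C\delta^{-1}(\|W_j\|+\nu^j)$, because $\lambda$ is real. Gronwall's lemma on $[0,\delta]$ proves \eqref{Wj}.

\emph{(c) Return to space derivatives.}
Near $t=\delta$ we have $V=\cT^{-1}(W)$. The chain rule and \eqref{Wj} give $\|V_j(\delta)\|\le C\nu^j$ for $j\le m$. Apply \eqref{ends} at $t=\delta$, by induction on $\sigma$ and, for each $\sigma$, on $j$. The term $l=j$ on the right is at most $Cn^{-3}|V_j|_{\sigma+1}$, and it is absorbed for large $n$. This gives $|V_j(\delta)|_\sigma\le C\nu^{j+\sigma}$ for $j+\sigma\le m$.

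In particular, $|V(\delta)|_m\le C\nu^m$. Since $w(k)/k$ increases with $|k|$, we have $|k|/N\le|w(k)|/\nu$ for $|k|\ge N$. Thus
\[
\|V(\delta)\|_m\le N^m\big(\|V(\delta)\|+\nu^{-m}|V(\delta)|_m\big)\le CN^m,
\]
which is \eqref{Bern}.

\smallskip\noindent\emph{Step 6: convergence in $H^s$.}
By \eqref{Bern}, the restriction of $\Psi_n$ to complex trigonometric polynomials of degree at most $N$ in $B(2R)$ is bounded, hence holomorphic, with values in $H^m$. For $u,u'\in B(R)$, Cauchy's estimates give
\begin{align*}
\|\Psi_n(u)-\Psi_n(u')\|&\le C\|u-u'\|,\\
\|\Psi_n(u)-\Psi_n(u')\|_m&\le CN^m\|u-u'\|\qquad\text{if also }u,u'\in E_N .
\end{align*}
We deduce that, for $u\in H^s_0\cap B(R)$ and integers $J\ge0$,
\begin{equation}\label{tail}
\|\Psi_n(u)-\Psi_n(P_{2^J}u)\|_s\le C\|u-P_{2^J}u\|_s .
\end{equation}
For $s=0$ this is the first Lipschitz bound. For $s>0$, put
\[
f_j=\Psi_n(P_{2^{j+1}}u)-\Psi_n(P_{2^j}u),\qquad\beta_j=2^{js}\|(P_{2^{j+1}}-P_{2^j})u\|,
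\]
and let $Q_l$ be the projection onto $2^l\le|k|<2^{l+1}$. The two Lipschitz bounds give
\[
2^{ls}\|Q_lf_j\|\le C\min\big(2^{s(l-j)},2^{(m-s)(j-l)}\big)\beta_j .
\]
This kernel is summable in $l-j$ because $0<s<m$. The series $\sum_{j\ge J}f_j$ converges in $L^2$ to $\Psi_n(u)-\Psi_n(P_{2^J}u)$. Young's inequality in $\ell^2$ proves \eqref{tail}.

Finally, let $K\subset H^s_0$ be compact, and choose $R$ with $K\subset B(R)$. Interpolation between \eqref{L2conv} and \eqref{Bern} gives convergence in $H^s$, uniformly on $E_{2^J}\cap B(R)$. With \eqref{tail}, this yields
\[
\limsup_{n\to\infty}\ \sup_{u\in K}\|\Psi_n(u)-e^{-\tau\partial_x^3}u\|_s\le C\sup_{u\in K}\|u-P_{2^J}u\|_s .
\]
The right side tends to zero as $J\to\infty$.
\end{proof}

\end{document}
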